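# On the Amount of Monotonicity Forced by Lipschitz Continuity in Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

A linear complementarity problem can have a single-valued Lipschitz solution map although the symmetric part of its matrix has rank one. We show that the semidefinite problem behaves differently. Let $L$ be a linear transformation on the real symmetric $n\times n$ matrices. If $L$ has the Q-property and a Lipschitzian solution map, or if $L$ has the $P_2$-property, then $L+L^T$ has at least $(\frac12-o(1))\,n\log_2 n$ positive eigenvalues. In contrast, for every $n$ there is a monotone transformation with the globally uniquely solvable (GUS) property for which $L+L^T$ has rank one. We also give a monotone transformation with a single-valued Lipschitzian solution map for which this rank is $\lceil n/2\rceil^2$. No Lyapunov, Stein or multiplicative transformation with the Q-property and a Lipschitzian solution map has a symmetric part with fewer positive eigenvalues.

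*Key words:* semidefinite linear complementarity problem (SDLCP); Lipschitz continuity; monotonicity; $P_2$-property; GUS-property; Borsuk–Ulam theorem.

*MSC subject classification:* Primary: 90C33; secondary: 90C31, 55M20

## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the problem SDLCP$(L,Q)$ asks for $X\in\mathcal S^n$ with

$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad XY=0 .$$

Its solution set is denoted by $\phi_L(Q)$. The problem goes back to Kojima et al. [10], and its GUS- and $P_2$-properties are due to Gowda and Song [7].

For the classical linear complementarity problem (LCP), Mangasarian and Shiau [12] proved that every P-matrix has a Lipschitz solution map. This requires almost no strict monotonicity. The upper triangular matrix $M$ with ones on the diagonal and twos above it is a P-matrix, and yet $x^TMx=(x_1+\dots+x_n)^2$.

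For the SDLCP, strong monotonicity of $L$ makes $\phi_L$ Lipschitzian. Balaji et al. [2] showed that monotonicity does not suffice, and that a monotone $L$ with Lipschitzian $\phi_L$ has the $P_2$-property. They also found two classes in which Lipschitz continuity forces strong monotonicity: Lyapunov transformations with the Q-property, and the maps $X\mapsto AXA$ with $A$ symmetric. Miao and Chen [13] carried several of these results to symmetric cones. Gowda et al. [9] and Balaji [1] connected Lipschitz continuity with positivity of principal minors. Ma and Sun [11] proved that the Aubin property and strong regularity coincide over a class of sets that includes the semidefinite cone.

These results leave open how far the strong monotonicity hypothesis can be relaxed for a general $L$. We measure this by $\iota(L)$, the largest dimension of a subspace on which $L$ is strongly monotone. Strong monotonicity means $\iota(L)=n(n+1)/2$, while the corresponding number for the matrix $M$ above is $1$. When $\phi_L$ is Lipschitzian and $\phi_L(I)=\{0\}$, Theorem 3.1 of [2] gives $\iota(L)\ge1$. We know of no earlier bound for general $L$ that grows with $n$.

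Our main result is that, if $L$ has the Q-property and $\phi_L$ is Lipschitzian, or if $L$ has the $P_2$-property, then

$$\iota(L)\ \ge\ \left(\tfrac12-o(1)\right)n\log_2n .$$

Monotonicity is not assumed, and the bound does not depend on the Lipschitz constant. It follows that, for large $n$, no perturbation of rank $O(n)$ gives a skew-adjoint transformation a Lipschitzian solution map with nonempty values. Unique solvability imposes no such restriction, since monotone GUS transformations with $\iota(L)=1$ exist for every $n$.

In the other direction, we exhibit a monotone $L$ with a single-valued Lipschitzian solution map and $\iota(L)=\lceil n/2\rceil^2$. Given the Q-property, this is the exact minimum over the three special classes studied in [2]. For general $L$ we do not close the gap between the orders $n\log n$ and $n^2$.

The proof uses the fact that a continuous field of endomorphisms on the $p$-dimensional subspaces of $\mathbb R^a$ is scalar somewhere, provided $p$ is a power of two and $a$ is large. For symmetric fields this is a theorem of Dol'nikov and Karasev [4]; see Burago et al. [3] for related results and counterexamples. The argument in [4] uses equivariant stable cohomotopy and gives no value of $a$ when $p>4$. We give a different proof, which yields $a=p^32^{p+2}$. This estimate is the source of the factor $\log n$.

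### 1.1. Notation and preliminaries

(i) We put $t(k)=k(k+1)/2$, so that $\dim\mathcal S^n=t(n)$. The Frobenius norm is $\|\cdot\|$, and $L^T$ is the adjoint of $L$.

(ii) $\mathrm{St}(p,a)$ is the manifold of $a\times p$ matrices with orthonormal columns, and $\mathbb S^{a-1}$ is the unit sphere in $\mathbb R^a$.

(iii) A square matrix $A$, not necessarily symmetric, is positive definite if $x^TAx>0$ for all $x\ne0$.

(iv) The Lyapunov, Stein and multiplicative transformations of $A\in\mathbb R^{n\times n}$ are
$$L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T,\qquad M_A(X)=AXA^T .$$

**Definition 1.1.** A linear map $L:\mathcal S^n\to\mathcal S^n$

(i) has the *Q-property* if $\phi_L(Q)$ is nonempty for every $Q$, and the *GUS-property* if it is always a singleton;

(ii) is *monotone* if $\langle L(H),H\rangle\ge0$ for all $H$, and *strongly monotone* on a subspace if $\langle L(H),H\rangle>0$ for all nonzero $H$ in that subspace;

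(iii) has the *$P_2$-property* if $X\succeq0$, $Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ together force $X=Y$.

**Definition 1.2.** The map $\phi_L$ is *Lipschitzian* if there is $c>0$ with the following property. Whenever $X\in\phi_L(Q)$ and $\phi_L(Q')\neq\emptyset$, some $X'\in\phi_L(Q')$ satisfies $\|X-X'\|\le c\|Q-Q'\|$.

**Definition 1.3.** The *monotonicity index* $\iota(L)$ is the number of positive eigenvalues of $L+L^T$, counted with multiplicity. Equivalently, it is the largest dimension of a subspace on which $L$ is strongly monotone. For monotone $L$ it equals $\operatorname{rank}(L+L^T)$.

**Theorem 1.1** (Karamardian; see [2, Theorem 1.1]). *If $\phi_L(0)=\phi_L(I)=\{0\}$, then $L$ has the Q-property.*

**Theorem 1.2** (Balaji et al. [2, Theorems 2.2, 3.2, 3.3 and 3.4]). *Let $\phi_L$ be Lipschitzian.*

(i) *If $L$ is monotone, then it has the $P_2$- and GUS-properties.*

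(ii) *If $L=S_A$ has the Q-property, then $I-A$ is positive definite.*

(iii) *If $L=L_A$ has the Q-property, then $L$ is strongly monotone on $\mathcal S^n$.*

(iv) *If $L=M_A$, then $A$ or $-A$ is positive definite.*

We also use the following standard facts from topology. Cohomology has coefficients in $\mathbb F_2$; see [14] for characteristic classes.

(T1) The join of $p$ nonempty finite sets is $(p-2)$-connected, and $\mathrm{St}(k,a)$ is $(a-k-1)$-connected.

(T2) If $\Gamma\cong(\mathbb Z/2)^s$, then $H^*(B\Gamma)$ is a polynomial ring, and nontrivial characters of $\Gamma$ have nonzero first Stiefel–Whitney classes. If $\Gamma$ acts freely on a $(d-1)$-connected compact polyhedron $\mathcal Y$, then $H^i(B\Gamma)\to H^i(\mathcal Y/\Gamma)$ is injective for $i\le d$.

(T3) A vector bundle with a nowhere zero section has zero top Stiefel–Whitney class. Over a compact manifold, such a section exists whenever the rank exceeds the dimension of the base.

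## 2. Main results

We begin with two examples. The first shows that unique solvability is compatible with index one.

**Example 2.1.** For every $n$ there is a monotone $L$ with the GUS-property and $\iota(L)=1$. The case $n=1$ is clear, so let $n\ge2$ and put

$$\mathcal Z=\{(H,G)\in\mathcal S^n\times\mathcal S^n:\ \|H\|=1,\ \operatorname{tr}H=0,\ HG=0\}.$$

The symmetric matrices of rank $k$ form a manifold of dimension $t(n)-t(n-k)$. The two equations on $H$ lower this dimension by two, since their differentials are independent on the tangent vectors $H$ and $H^2$. For each such $H$, the matrix $G$ ranges over a space of dimension $t(n-k)$. Thus the semialgebraic set $\mathcal Z$ has dimension $t(n)-2$.

Let $\mathcal K$ be the space of skew-adjoint transformations of $\mathcal S^n$. For $H\neq0$, the linear map $K\mapsto K(H)$ sends $\mathcal K$ onto $H^\perp$. So for $(H,G)\in\mathcal Z$, the equation $K(H)=G$ defines an affine subspace of codimension $t(n)-1$ in $\mathcal K$. The union of these subspaces has dimension at most $\dim\mathcal K-1$. Choose $K$ outside this union and set

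$$L(X)=K(X)+(\operatorname{tr}X)I .$$

Then $\langle L(H),H\rangle=(\operatorname{tr}H)^2$, so $L$ is monotone and $\iota(L)=1$.

Let $X,X'\in\phi_L(Q)$, and put $Y=L(X)+Q$, $Y'=L(X')+Q$ and $H=X-X'$. Then
$$(\operatorname{tr}H)^2=-\langle X,Y'\rangle-\langle X',Y\rangle\le0 .$$
Hence $\operatorname{tr}H=0$ and $XY'=X'Y=0$, which gives $HK(H)=(X-X')(Y-Y')=0$. By the choice of $K$, we have $H=0$. Solutions are therefore unique, and they exist by Theorem 1.1.

The second example shows that a Lipschitzian solution map survives the loss of strong monotonicity in about half of all directions.

**Example 2.2.** Write $n=2m+\delta$ with $\delta\in\{0,1\}$. Let $J$ be block diagonal with $m$ blocks $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Partition $H\in\mathcal S^n$ as

$$H=\begin{bmatrix}H_0&v\\ v^T&h\end{bmatrix},\qquad H_0\in\mathcal S^{2m},$$

where the last row and column are absent if $\delta=0$. Then $H_0$ is the orthogonal sum of

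$$H_c=\tfrac12(H_0-JH_0J)\qquad\text{and}\qquad H_a=\tfrac12(H_0+JH_0J). \tag{1}$$

These symmetric matrices commute and anticommute with $J$, respectively. They range over spaces of dimensions $m^2$ and $m^2+m$.

Let $R=(I+J)/\sqrt2$, $A=\operatorname{diag}[R,I_\delta]$ and $L=M_A$. We have $RH_cR^T=H_c$ and $RH_aR^T=JH_a$. The matrix $JH_a$ is orthogonal to both $H_c$ and $H_a$. Consequently

$$\langle L(H),H\rangle=\|H_c\|^2+\sqrt2\,\|v\|^2+h^2 . \tag{2}$$

So $L$ is monotone, and $\iota(L)=m^2+\delta(2m+1)=\lceil n/2\rceil^2$.

The $P_2$-property of this map is known from Gowda et al. [8]. We claim that there is also a constant $c$ with

$$\|X-X'\|\le c\|Q-Q'\|\qquad\text{for all }X\in\phi_L(Q),\ X'\in\phi_L(Q'). \tag{3}$$

Put $Y=L(X)+Q$, $Y'=L(X')+Q'$ and $Z=(X-X')(Y-Y')=-XY'-X'Y$. A product of two positive semidefinite matrices has nonnegative eigenvalues, and $Y'X'=YX=0$. Hence

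$$\operatorname{tr}Z\le0,\qquad \operatorname{tr}(Z^2)=\operatorname{tr}\big((XY')^2\big)+\operatorname{tr}\big((X'Y)^2\big)\ge0 .$$

Suppose that (3) fails for every $c$. Dividing by $\|X-X'\|$ and passing to a limit, we obtain $H$ with

$$\|H\|=1,\qquad \langle L(H),H\rangle\le0,\qquad \operatorname{tr}\big((HL(H))^2\big)\ge0 .$$

By (2), $H=\operatorname{diag}[H_a,0]$, so $HL(H)=\operatorname{diag}[H_aJH_a,0]$. The matrix $H_aJH_a=-JH_a^2$ is skew-symmetric and nonzero, so its square has negative trace. This contradiction proves (3). By (3) and Theorem 1.1, $L$ has the GUS-property and $\phi_L$ is Lipschitzian.

We now turn to the lower bound, for which we need four lemmas. The first is a Borsuk–Ulam theorem for a product. It is a standard consequence of the cohomological method of Fadell and Husseini [6], and we include the proof.

**Lemma 2.1.** *Let $\Lambda$ and $\Gamma$ be finite products of copies of $\mathbb Z/2$. Let $\Lambda$ act freely on a $(k-1)$-connected compact polyhedron $\mathcal X$, and let $\Gamma$ act freely on a $(d-1)$-connected compact polyhedron $\mathcal Y$. Let $V$ be a real representation of $\Lambda\times\Gamma$ with no nonzero fixed vector. Suppose that the subspace $V^\Gamma$ fixed by $\Gamma$ has dimension at most $k$ and codimension at most $d$. Then every continuous equivariant map $\mathcal X\times\mathcal Y\to V$ has a zero.*

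**Proof.** Such a map is a section of the bundle with fibre $V$ over $\mathcal X/\Lambda\times\mathcal Y/\Gamma$. Split $V$ into characters, listing first the $k'\le k$ that lie in $V^\Gamma$ and then the remaining $d'\le d$. The top Stiefel–Whitney class of the bundle is the image of $\prod_l(\alpha_l+\beta_l)$, where $\alpha_l\in H^1(B\Lambda)$ and $\beta_l\in H^1(B\Gamma)$.

For $l\le k'$ we have $\beta_l=0$ and $\alpha_l\ne0$. For $l>k'$ we have $\beta_l\ne0$. The Künneth component of bidegree $(k',d')$ is therefore the image of

$$\prod_{l\le k'}\alpha_l\ \otimes\ \prod_{l>k'}\beta_l .$$

It is nonzero by (T2), and (T3) gives a zero of the section. □

The next lemma is the central step. The off-diagonal entries of a matrix field are odd under sign changes of the frame, while its diagonal entries are moved by permutations. Sign changes and permutations do not commute, so Lemma 2.1 does not apply directly. We construct a family of frames on which they are induced by two commuting actions. The use of a join to equalize the diagonal is borrowed from the topological Tverberg theorem for prime powers; see Volovikov [16].

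**Lemma 2.2.** *Let $p\ge2$ be a power of two, and let $a=p^32^{p+2}$. Let $\Phi,\Psi:\mathrm{St}(p,a)\times\mathbb S^{a-1}\to\mathbb R^{p\times p}$ be continuous maps such that*

$$\Phi(UR,\eta z)=R^T\Phi(U,z)R,\qquad \Psi(UR,\eta z)=\eta\,R^T\Psi(U,z)R$$

*for all signed permutation matrices $R$ and $\eta=\pm1$. Then there is a point at which $\Phi$ is a multiple of $I$ and $\Psi=0$.*

**Proof.** Let $\Lambda$ be the additive group $(\mathbb Z/2)^{\log_2p}$, and let $\widehat\Lambda$ be its group of characters $\chi:\Lambda\to\{\pm1\}$. We index the coordinates of $\mathbb R^p$ by $\Lambda$.

Let $\mathcal X$ be the join of $p$ copies of $\Lambda$. A point of $\mathcal X$ is written $x=(s_1g_1,\dots,s_pg_p)$, where $g_j\in\Lambda$, $s_j\ge0$ and $\sum_js_j=1$. The element $g_j$ is immaterial when $s_j=0$. The group $\Lambda$ acts freely by adding the same element to every $g_j$, and $\mathcal X$ is $(p-2)$-connected.

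Let $\mathcal Y=\mathrm{St}(p^2+1,a)$, which is $(a-p^2-2)$-connected. Label the columns of $y\in\mathcal Y$ as $e_{j,h}$ ($1\le j\le p$, $h\in\Lambda$) and $z$. The group

$$\Gamma=\{\pm1\}^p\times\widehat\Lambda\times\{\pm1\}$$

acts freely on $\mathcal Y$ by

$$(\varepsilon,\chi,\eta):\qquad e_{j,h}\mapsto\varepsilon_j\chi(h)e_{j,h},\qquad z\mapsto\eta z .$$

Note that $|\Gamma|=p2^{p+1}$, so $a=2p^2|\Gamma|$.

Let $U(x,y)$ be the matrix with columns

$$u_i(x,y)=\sum_{j=1}^p\sqrt{s_j}\;e_{j,\,i+g_j},\qquad i\in\Lambda .$$

These columns are orthonormal and depend continuously on $(x,y)$. They have two symmetries. First, if $P_g$ is the symmetric permutation matrix of $i\mapsto i+g$, then

$$U(gx,y)=U(x,y)P_g . \tag{4}$$

Second, fix $x$ together with a choice of $g_1,\dots,g_p$. For $\chi\in\widehat\Lambda$ put $\gamma_\chi=\big((\chi(g_j))_j,\chi,1\big)\in\Gamma$ and $D_\chi=\operatorname{diag}[\chi(i)]_{i\in\Lambda}$. Since $\chi(g_j)\chi(i+g_j)=\chi(i)$, we have

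$$U(x,\gamma_\chi y)=U(x,y)D_\chi\qquad\text{for all }y\in\mathcal Y. \tag{5}$$

Let $\mathcal M$ be the space of pairs of $p\times p$ matrices whose first member has trace zero. It has dimension $2p^2-1$. Define $f:\mathcal X\times\mathcal Y\to\mathcal M$ by

$$f(x,y)=\Big(\Phi-\tfrac1p(\operatorname{tr}\Phi)I,\ \Psi\Big),$$

with $\Phi$ and $\Psi$ evaluated at $(U(x,y),z)$.

Consider the sum $\sum_{\gamma\in\Gamma}f(x,\gamma y)$. Replacing $\gamma$ by $\gamma_\chi\gamma$ and using (5), we see that its first member is unchanged by conjugation with any $D_\chi$. The characters separate the points of $\Lambda$, so this member is diagonal. Replacing $\gamma$ by $(1,1,-1)\gamma$ shows that the second member is zero. Therefore the function $F(x,y):\gamma\mapsto f(x,\gamma y)$ belongs to

$$V=\Big\{w:\Gamma\to\mathcal M\ :\ \sum_{\gamma\in\Gamma}w(\gamma)=(D,0)\text{ for some diagonal }D\Big\}.$$

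Let $\Lambda\times\Gamma$ act on $V$ by $((g,\gamma')w)(\gamma)=P_g\,w(\gamma\gamma')P_g$, where both members of the pair are conjugated. By (4), the map $F:\mathcal X\times\mathcal Y\to V$ is equivariant.

The subspace $V^\Gamma$ consists of the constant functions $(D,0)$ with $D$ diagonal and of trace zero. It has dimension $p-1$. Since $\Lambda$ permutes the diagonal entries transitively, it fixes no nonzero element of $V^\Gamma$. The functions with sum zero form a complement of $V^\Gamma$, of dimension

$$(|\Gamma|-1)(2p^2-1)\le a-2p^2\le a-p^2-1 .$$

Lemma 2.1, with $k=p-1$ and $d=a-p^2-1$, gives a point with $F(x,y)=0$. In particular $f(x,y)=0$. □

We apply this to an arbitrary linear transformation. In every subspace of small codimension, it produces a nonzero matrix $H$ for which $HL(H)H$ is a multiple of $H$.

**Lemma 2.3.** *Let $p\ge2$ be a power of two, let $L:\mathcal S^n\to\mathcal S^n$ be linear, and let $\mathcal W\subseteq\mathcal S^n$ be a subspace of codimension $r\le pn-p^42^{p+3}$. Then there are $U\in\mathrm{St}(p,n)$, a nonzero $B\in\mathbb R^{n\times p}$ and $\lambda\in\mathbb R$ such that $H=UB^T+BU^T$ lies in $\mathcal W$ and $G=L(H)$ satisfies*

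$$U^TB=0,\qquad U^TGU=0,\qquad U^TGB=\lambda I,\qquad B^TGB=0. \tag{6}$$

*In particular, $HGH=\lambda H$ and $\langle L(H),H\rangle=2p\lambda$.*

**Proof.** Put $a=p^32^{p+2}$. The hypothesis reads $r\le pn-2pa$, so $n\ge2a$. Let $\mathcal G$ be the Grassmannian of $p$-dimensional subspaces of $\mathbb R^a\subseteq\mathbb R^n$. We identify a subspace with its orthogonal projection $\Pi\in\mathcal S^n$. The dimension of $\mathcal G$ is $p(a-p)$.

Consider the vector bundles $\mathcal E$ and $\mathcal F$ over $\mathcal G$ with fibres

$$\mathcal E_\Pi=\{H\in\mathcal S^n:\ \Pi H\Pi=0,\ (I-\Pi)H(I-\Pi)=0\},\qquad \mathcal F_\Pi=\mathcal W^\perp\oplus\Pi\mathcal S^n\Pi ,$$

where the direct sum is external. Their ranks satisfy

$$\operatorname{rank}\mathcal E-\operatorname{rank}\mathcal F=p(n-p)-r-t(p)\ \ge\ 2pa-p^2-t(p)\ \ge\ \dim\mathcal G+a . \tag{7}$$

Let $\pi$ be the orthogonal projection onto $\mathcal W^\perp$, and define a bundle map $\sigma:\mathcal E\to\mathcal F$ by

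$$\sigma_\Pi(H)=\big(\pi(H),\ \Pi L(H)\Pi\big).$$

The nonsurjective maps in $\operatorname{Hom}(\mathcal E,\mathcal F)$ form finitely many submanifolds. Each has codimension at least $\operatorname{rank}\mathcal E-\operatorname{rank}\mathcal F+1>\dim\mathcal G$. By transversality, $\sigma$ is a uniform limit of smooth bundle maps $\sigma^{(k)}$ that are surjective on every fibre.

Fix $k$. By (7), the kernel of $\sigma^{(k)}$ is a vector bundle of rank at least $\dim\mathcal G+a$. Applying (T3) $a$ times, we obtain continuous sections $H_1,\dots,H_a$ of this kernel that are orthonormal at every point. Regard $\mathrm{St}(p,a)$ as a subset of $\mathrm{St}(p,n)$. For $U\in\mathrm{St}(p,a)$ and $z\in\mathbb S^{a-1}$, put

$$H=\sum_{l=1}^az_lH_l(UU^T),\qquad B=HU,\qquad \Phi=U^TL(H)B,\qquad \Psi=B^TL(H)B .$$

Then $\|H\|=1$. Since $H\in\mathcal E_{UU^T}$, we also have $U^TB=0$ and $H=UB^T+BU^T$.

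Replacing $(U,z)$ by $(UR,\eta z)$ replaces $(H,B)$ by $(\eta H,\eta BR)$. So $\Phi$ and $\Psi$ satisfy the hypotheses of Lemma 2.2. That lemma provides a pair $(U^{(k)},H^{(k)})$ at which $\Phi$ is scalar and $\Psi=0$.

By compactness, a subsequence of these pairs converges to some $(U,H)$ with $\|H\|=1$. In the limit $\Phi$ is scalar, $\Psi=0$ and $\sigma_{UU^T}(H)=0$. This gives $H\in\mathcal W$ and (6). The last two identities follow by substituting $H=UB^T+BU^T$ and using (6). □

It remains to determine the sign of $\lambda$. In the Lipschitz case we use the familiar idea of linearizing at a strictly complementary solution; compare Pang et al. [15] and Facchinei and Pang [5].

**Lemma 2.4.** *Let $U\in\mathrm{St}(p,n)$, $B\ne0$, $H=UB^T+BU^T$, $G=L(H)$ and $\lambda$ satisfy* (6). *Then $\lambda>0$ under either of the following conditions:*

(a) *$L$ has the Q-property and $\phi_L$ is Lipschitzian;*

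(b) *$L$ has the $P_2$-property.*

**Proof.** Suppose that $\lambda\le0$. Note that $H\neq0$, because $HU=B$.

Under (b), let $X$ and $Y$ be the positive and negative parts of $H$. Then $X-Y=H$ and $X+Y=H\operatorname{sgn}(H)$. Hence
$$(X-Y)L(X-Y)(X+Y)=HGH\operatorname{sgn}(H)=\lambda(X+Y)\preceq0 .$$
This forces $H=0$, a contradiction.

Now assume (a), with Lipschitz constant $c$. Let the columns of $R$ be an orthonormal basis of the row space of $B$. Replacing $(U,B)$ by $(UR,BR)$ changes neither $H$ nor $\lambda$, and it preserves (6). We may therefore assume that $B$ has full column rank.

Use an orthonormal basis of $\mathbb R^n$ that begins with the columns of $U$, and write $B$ again for the lower block of $B$. Then

$$H=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad G=\begin{bmatrix}0&C^T\\C&G_{22}\end{bmatrix},\qquad C^TB=\lambda I .$$

For $\epsilon>0$ put $C_\epsilon=C-\epsilon B(B^TB)^{-1}$, so that $C_\epsilon^TB=(\lambda-\epsilon)I$. Define

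$$Y_2=\frac{C_\epsilon C_\epsilon^T}{\epsilon-\lambda}+\big(I-B(B^TB)^{-1}B^T\big).$$

Then $Y_2B=-C_\epsilon$, and both summands are positive semidefinite. A common null vector of the summands has the form $Bw$ with $C_\epsilon^TBw=0$, so it is zero. Thus $Y_2\succ0$.

Let $X=\operatorname{diag}[I,0]$, $Y=\operatorname{diag}[0,Y_2]$ and $Q=Y-L(X)$. Then $X\in\phi_L(Q)$. The space

$$\mathcal T=\{(\dot X,\dot Y)\in\mathcal S^n\times\mathcal S^n:\ \dot YX+Y\dot X=0\}$$

is described by $\dot Y_{11}=0$, $\dot X_{22}=0$ and $\dot Y_{21}=-Y_2\dot X_{21}$. Its dimension is $t(n)$.

Fix $\Delta\in\mathcal S^n$. By (a), for every $s>0$ there is $X_s\in\phi_L(Q+s\Delta)$ with $\|X_s-X\|\le cs\|\Delta\|$. Put $Y_s=L(X_s)+Q+s\Delta$. Along some sequence $s\to0$, the quotient $(X_s-X)/s$ tends to a matrix $\dot X$ with $\|\dot X\|\le c\|\Delta\|$. Along the same sequence, $(Y_s-Y)/s$ tends to $\dot Y=L(\dot X)+\Delta$. The identity $(Y_s-Y)X_s+Y(X_s-X)=0$ shows that $(\dot X,\dot Y)\in\mathcal T$.

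Thus the linear map $(\dot X,\dot Y)\mapsto\dot Y-L(\dot X)$ sends $\mathcal T$ onto $\mathcal S^n$. The dimensions agree, so the pair just constructed is the only preimage of $\Delta$. It follows that

$$\|\dot X\|\le c\,\|\dot Y-L(\dot X)\|\qquad\text{for all }(\dot X,\dot Y)\in\mathcal T .$$

Let $G_\epsilon$ be obtained from $G$ by replacing $C$ with $C_\epsilon$. Then $(H,G_\epsilon)\in\mathcal T$, so $\|H\|\le c\|G_\epsilon-G\|$. Letting $\epsilon\to0$ gives $H=0$, a contradiction. □

We can now prove the lower bound.

**Theorem 2.1.** *Let $L:\mathcal S^n\to\mathcal S^n$ be linear. Suppose that $L$ has the Q-property and $\phi_L$ is Lipschitzian, or that $L$ has the $P_2$-property. Then, for every power of two $p\ge2$,*

$$\iota(L)>pn-p^42^{p+3}. \tag{8}$$

*In particular, for $n\ge512$,*

$$\iota(L)>n\left(\tfrac12\log_2n-2\log_2\log_2n-\tfrac92\right). \tag{9}$$

**Proof.** Let $\mathcal W$ be spanned by the eigenvectors of $L+L^T$ with nonpositive eigenvalues. It has codimension $\iota(L)$, and $\langle L(H),H\rangle\le0$ on $\mathcal W$. If (8) fails, Lemma 2.3 provides a nonzero $H\in\mathcal W$ for which (6) holds with $2p\lambda=\langle L(H),H\rangle\le0$. This contradicts Lemma 2.4.

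For $n\ge512$, let $p$ be the largest power of two with $p^42^{p+3}\le n$. Then $2\le p\le\log_2n$, and (8) gives $\iota(L)>(p-1)n$. By maximality, $(2p)^42^{2p+3}>n$. Hence
$$2p>\log_2n-4\log_2p-7\ge\log_2n-4\log_2\log_2n-7,$$
and (9) follows. □

**Corollary 2.1.** *The lower bounds* (8) *and, for $n\ge512$,* (9) *also hold for each of the following numbers:*

(i) *$\operatorname{rank}(L+L^T)$, if $L$ is monotone and $\phi_L$ is Lipschitzian;*

(ii) *$\operatorname{rank}E$, if $K$ is skew-adjoint and $L=K+E$ satisfies either hypothesis of Theorem* 2.1.

**Proof.** Part (i) follows from Theorems 1.2(i) and 2.1. In (ii), $\langle L(H),H\rangle$ vanishes on $\ker E$, so $\iota(L)\le\operatorname{rank}E$. □

Example 3.2 of [2] separates the GUS-property from Lipschitz continuity. Theorem 2.1 shows how wide the separation can be. If $L$ is the transformation of Example 2.1, then $\iota(L+E)\le1+\operatorname{rank}E$. So a perturbation $E$, whatever its norm, must have rank at least $(\frac12-o(1))n\log_2n$ if $L+E$ is to have the Q-property and a Lipschitzian solution map.

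## 3. Some special linear transformations

For the three classes considered in [2], we obtain quadratic lower bounds and show that Example 2.2 is extremal. We keep the notation $n=2m+\delta$ and the decomposition (1).

**Lemma 3.1.** *Let $N\in\mathbb R^{n\times n}$ be skew-symmetric. The quadratic form $\langle NHN^T,H\rangle$ on $\mathcal S^n$ is nonnegative on a subspace of dimension $\lceil n/2\rceil^2$, and nonpositive on a subspace of dimension $\lceil n/2\rceil^2+\lfloor n/2\rfloor$.*

**Proof.** After an orthogonal change of basis, $N=\operatorname{diag}[DJ,0_\delta]$, where $D$ is a nonnegative diagonal matrix commuting with $J$. The form then equals $\operatorname{tr}(H_0DJH_0J^TD)$. This is $\|D^{1/2}H_0D^{1/2}\|^2$ when $H_a=0$, and it is the negative of that number when $H_c=0$. These two subspaces have dimensions $m^2+\delta(2m+1)$ and $m^2+m+\delta(2m+1)$. □

If $A=P+N$ with $P$ symmetric and $N$ skew-symmetric, then $\operatorname{tr}(NHPH)=0$ for all $H\in\mathcal S^n$. Hence

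$$\langle AHA^T,H\rangle=\langle PHP,H\rangle+\langle NHN^T,H\rangle . \tag{10}$$

### 3.1. Stein transformations

**Theorem 3.1.** *If $S_A$ has the Q-property and $\phi_{S_A}$ is Lipschitzian, then $\iota(S_A)\ge\lceil n/2\rceil^2+\lfloor n/2\rfloor$.*

**Proof.** Since $S_A=S_{-A}$, Theorem 1.2(ii) shows that both $I-A$ and $I+A$ are positive definite. The eigenvalues of $P$ therefore lie in $(-1,1)$, and $\langle PHP,H\rangle<\|H\|^2$ for $H\ne0$. By (10),
$$\langle S_A(H),H\rangle>-\langle NHN^T,H\rangle\qquad(H\neq0).$$
So $S_A$ is strongly monotone on the second subspace of Lemma 3.1. □

### 3.2. Lyapunov and multiplicative transformations

If $L_A$ has the Q-property and $\phi_{L_A}$ is Lipschitzian, Theorem 1.2(iii) already gives $\iota(L_A)=t(n)$. By [2, Theorem 3.5], the same holds for $M_A$ when $A$ is symmetric. For general $A$, the least index of $M_A$ is about half as large.

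**Theorem 3.2.** *If $\phi_{M_A}$ is Lipschitzian, then $\iota(M_A)\ge\lceil n/2\rceil^2$. For every $n$, equality is attained by a monotone $M_A$ with the GUS-property.*

**Proof.** By Theorem 1.2(iv) and the identity $M_A=M_{-A}$, we may assume that $A$ is positive definite. Choose an invertible $T$ with $T^TAT=I+N$, where $N$ is skew-symmetric. By (10),

$$\langle M_A(THT^T),\,THT^T\rangle=\|H\|^2+\langle NHN^T,H\rangle .$$

The right side is positive for all nonzero $H$ in the first subspace of Lemma 3.1, which proves the bound. Example 2.2 attains it. □

**Corollary 3.1.** *Among the Lyapunov, Stein and multiplicative transformations on $\mathcal S^n$ that have the Q-property and a Lipschitzian solution map, the least monotonicity index is exactly $\lceil n/2\rceil^2$. Among all linear transformations with these two properties, it lies between $(\frac12-o(1))n\log_2n$ and $\lceil n/2\rceil^2$.*

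**Proof.** Combine Theorems 1.2(iii), 2.1, 3.1 and 3.2. □

We do not know whether the second minimum has order $n^2$. If Lemma 2.2 holds with $a$ polynomial in $p$, then the proof of Theorem 2.1 gives a lower bound of order $n^{1+\theta}$ for some $\theta>0$.

## References

[1] Balaji, R. 2007. On an interconnection between the Lipschitz continuity of the solution map and the positive principal minor property in linear complementarity problems over Euclidean Jordan algebras. *Linear Algebra Appl.* **426** 83–95.

[2] Balaji, R., T. Parthasarathy, D. Sampangi Raman, V. Vetrivel. 2005. On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. *Math. Oper. Res.* **30** 462–471.

[3] Burago, D., S. Ivanov, S. Tabachnikov. 2010. Topological aspects of the Dvoretzky theorem. *J. Topol. Anal.* **2** 453–467.

[4] Dol'nikov, V. L., R. N. Karasev. 2011. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geom. Funct. Anal.* **21** 301–318.

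[5] Facchinei, F., J.-S. Pang. 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer-Verlag, New York.

[6] Fadell, E., S. Husseini. 1988. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* **8** 73–85.

[7] Gowda, M. S., Y. Song. 2000. On semidefinite linear complementarity problems. *Math. Programming* **88** 575–587.

[8] Gowda, M. S., Y. Song, G. Ravindran. 2003. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.* **370** 355–368.

[9] Gowda, M. S., R. Sznajder, J. Tao. 2004. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.* **393** 203–232.

[10] Kojima, M., S. Shindoh, S. Hara. 1997. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.* **7** 86–125.

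[11] Ma, J., D. Sun. 2025. The Aubin property for generalized equations over $C^2$-cone reducible sets. Preprint, arXiv:2509.14194.

[12] Mangasarian, O. L., T. H. Shiau. 1987. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.* **25** 583–595.

[13] Miao, X.-H., J.-S. Chen. 2012. Lipschitz continuity of the solution mapping of symmetric cone complementarity problems. *Abstr. Appl. Anal.* **2012** Article 130682.

[14] Milnor, J. W., J. D. Stasheff. 1974. *Characteristic Classes*. Princeton University Press, Princeton, NJ.

[15] Pang, J.-S., D. Sun, J. Sun. 2003. Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Math. Oper. Res.* **28** 39–63.

[16] Volovikov, A. Yu. 1996. On a topological generalization of the Tverberg theorem. *Math. Notes* **59** 324–326.
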